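# HOW FAST GRAPH NEURAL TANGENT KERNELS FORGET: A SHARP THRESHOLD ON LARGE HOMOGENEOUS GRAPHS

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep graph kernels are often expected to lose information because propagation smooths node features. We study this loss for the bias-free ReLU graph neural tangent kernel (GNTK) with mean readout on *homogeneous models*. These are infinite, possibly weighted, vertex-transitive graphs whose attributes are a common signal plus high-dimensional noise with nonnegative, finite-range correlations. They describe the limit in which graph size grows before depth. In this setting, forgetting requires slow smoothing. If linear propagation reduces the noise variance like $L^{-\gamma}$ with $\gamma>2/3$, the normalized distance of a pair separated at any one depth cannot tend to zero. For every $0<\gamma<2/3$, we construct a separated pair whose squared distance is at most $L^{3\gamma/2-1+o(1)}$, and prove that this exponent is optimal. For uncorrelated noise, the threshold is spectral dimension $4/3$. We then treat all models on connected graphs of bounded degree, including the line, which lies below the threshold. The distance of a separated pair of such models is eventually bounded away from zero. Its square tends to $3/2$ exactly when both graphs have growth degree at least four.

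## 1 Introduction

Two ways of placing attributes on a large square torus illustrate the problem. In the first, vertex $u$ carries $e+f_u$, where $e$ is a common signal and the $f_u$ are orthonormal noise vectors. In the second, it carries $e+(f'_u+f'_{u+(1,0)})/\sqrt2$, with fresh noise vectors $f'_u$. Topology, signal and attribute norms agree. Only the correlation between neighboring attributes differs. A one-layer ReLU GNTK detects this difference. As depth grows, however, the node features of both graphs align with one another. Does the kernel still tell the graphs apart?

Anonymous (2027) calls the gradual disappearance of such a distinction *recursive attenuation*. That paper proves attenuation for a linear GNTK on fixed graph pairs and leaves the ReLU case open. We address it in the regime where the graph is much larger than the network is deep. Spectral-gap arguments give nothing for the torus in this regime, because smoothing is only polynomial. It competes with a second polynomial effect, the contraction of angles by the ReLU.

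The outcome is governed by the attribute moments $M_p=|V|^{-1}X^\top P^pX$ studied in that paper. The quantity

$$\mu_p=\operatorname{tr}M_{2p}-\|e\|^2 \tag{1}$$

is the noise variance left after $p$ steps of linear propagation. Let $\gamma$ be its polynomial decay exponent. All our results concern the bias-free ReLU GNTK on the homogeneous models of Section 3, which have transitive symmetry and high-dimensional, nonnegatively correlated noise.

Our contributions are:

- **A sharp threshold and rate for attenuation.** Attenuation is impossible for $\gamma>2/3$. For $0<\gamma<2/3$ it can occur, and the fastest possible decay of the squared distance has exponent $1-3\gamma/2$.
- **A complete answer at bounded degree.** Attenuation never occurs on an infinite connected vertex-transitive graph of bounded degree. One-dimensional graphs have $\gamma=1/2$ and require an additional argument from additive combinatorics.
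- **A second transition at dimension four.** We determine the order of node-level over-smoothing in every finite growth degree. We also show that separated bounded-degree pairs reach the squared distance $3/2$ exactly when both growth degrees are at least four.

## 2 Background and Related Work

**Over-smoothing and deep graph kernels.** Du et al. (2019) introduced the GNTK. On a fixed graph, Oono & Suzuki (2020) prove exponential smoothing under a bound on the weights, and Huang et al. (2022) show that node-level GNTK entries approach a common value exponentially. Epping et al. (2024) identify a non-smoothing phase at large weight variance. At graph level, Magner et al. (2019) show that deep networks with perturbed outputs can fail to distinguish graphons with matching degree profiles. These analyses concern a fixed graph or rapid mixing. The closest work is Anonymous (2027), whose kernel and question we adopt.

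**Deep kernels without graphs.** In a fully connected ReLU network, angles decay like $3\pi/L$ (Hayou et al., 2019), and the normalized tangent kernel of distinct inputs tends to $1/4$ (Huang et al., 2020). This is the origin of the squared distance $3/2$ below.

**Tools.** The role of dimension four parallels the critical exponent of the absorbing heat equation $\partial_tu=\Delta u-u^{3/2}$ (Gmira & Véron, 1984). Our counterexample is a hierarchical model in the sense of Dyson (1969). The lower bound in Lemma 8 follows the idea of Nash (1958). Lemma 9 uses the atom method of Hamidoune (1996) and an argument on ends going back to Halin (1973).

## 3 Attenuation on Large Graphs

**Setup.** A *homogeneous model* $G$ has a countably infinite vertex set, a symmetric stochastic matrix $P$ with positive diagonal, and attributes $x_u=e+\xi_u$ in a Hilbert space. We assume:

1. The signal $e$ is nonzero and orthogonal to every $\xi_u$.
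2. The matrix $\Xi(u,w)=\langle\xi_u,\xi_w\rangle$ is entrywise nonnegative, has positive diagonal, and has finitely many nonzero entries per row.
3. A transitive group of vertex permutations preserves $P$ and $\Xi$.

When two models are compared, $\langle e_G,e_H\rangle\ge0$, and the noise of each is orthogonal to the signal and noise of the other. This is the geometry of independent samples with many attribute channels. A *replica* $G'$ has the same $P,e,\Xi$ as $G$ and fresh noise. Eq. (1) becomes $\mu_p=(P^p\Xi P^p)(u,u)$, and the *smoothing exponent* is

$$\gamma(G)=\liminf_{p\to\infty}\frac{\log(1/\mu_p)}{\log p}.$$

For $\Xi=I$, $\mu_p$ is a return probability and $2\gamma$ is the (lower) spectral dimension.

Let $\kappa(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$ be the arc-cosine kernel (Cho & Saul, 2009). The GNTK starts from $\Sigma_0^{GH}(u,w)=\Theta_0^{GH}(u,w)=\langle x_u,x_w\rangle$ and iterates

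$$
\begin{aligned}
S_\ell^{GH}&=P_G\Sigma_{\ell-1}^{GH}P_H=r_\ell\cos\theta_\ell^{GH},\qquad \Sigma_\ell^{GH}=r_\ell\,\kappa(\cos\theta_\ell^{GH}),\\
\Theta_\ell^{GH}&=\Sigma_\ell^{GH}+(1-\theta_\ell^{GH}/\pi)\odot(P_G\Theta_{\ell-1}^{GH}P_H).
\end{aligned}\tag{2}
$$

Functions act entrywise, $r_\ell=(s_\ell^Gs_\ell^H)^{1/2}$, and $s_\ell^G=S_\ell^{GG}(u,u)$ is independent of $u$.

For two models with separate noise, $\Theta_L^{GH}$ is a constant matrix, and we call its value $k_L(G,H)$. Mean pooling within one large graph is dominated by distant pairs of vertices, so we set $k_L(G,G)=k_L(G,G')$. The normalized distance is

$$d_L^2=2-\frac{2k_L(G,H)}{\sqrt{k_L(G,G)\,k_L(H,H)}}.$$

Appendix A.7 obtains these quantities as limits of the usual mean-pooled GNTK. On tori of side $n$, the approximation holds throughout $L=o(n)$.

**Definition 1** (Separation and attenuation)**.** A pair is *separated* if $d_L>0$ for some $L$. It is *attenuated* if it is separated and $d_L\to0$.

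### 3.1 Smoothing limits attenuation

**Theorem 1** (Lower bounds on the distance)**.** *Let $G,H$ be separated homogeneous models, and put $\gamma=\gamma(G)$.*

*(a) If $\gamma>2/3$, then $\limsup_Ld_L>0$, so the pair is not attenuated.*

*(b) If $\gamma\le2/3$, then for every $\epsilon>0$ there are infinitely many $L$ with $d_L^2\ge L^{3\gamma/2-1-\epsilon}$.*

*(c) If $\gamma(G)>2$ and $\gamma(H)>2$, then $d_L^2\to3/2$.*

Parts (a) and (b) place no smoothing assumption on $H$.

**Mechanism of the threshold.** Let $\alpha_\ell$ be the angle between distant vertices of $G$ at layer $\ell$, and put $\Lambda_L=\pi^{-1}\sum_{\ell\le L}\alpha_\ell$. A ReLU layer multiplies a small gap between two graphs by about $1-\alpha_\ell/\pi$. Variation within a graph therefore erodes the gap, by a total factor of about $e^{-\Lambda_L}$. The tangent kernel detects gaps of order $L^{-2}$. Smoothing reduces the angles and, for $\gamma\le2$, forces $\Lambda_L\le(3-3\gamma/2+o(1))\log L$. The coefficient falls below two when $\gamma>2/3$. Appendices A.1–A.3 give the proof.

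### 3.2 A matching construction

Fix $0<\gamma<2$. Let $\Gamma$ be the group of finitely supported binary sequences, and let $\Gamma_j$ be the subgroup supported on the first $j^2$ coordinates. Put $t_j=2^{\lceil j^2/\gamma\rceil}$. One step of $P$ draws a level $J\ge0$ with $\Pr(J\ge j)=1/t_j$ and adds a uniform element of $\Gamma_J$. The models $G_\gamma,H_\gamma$ both use this $P$ and $\Xi=I$. Their signals are orthonormal.

**Theorem 2** (Attenuation under slow smoothing)**.** *For $0<\gamma<2$, the models $G_\gamma,H_\gamma$ have smoothing exponent $\gamma$, and their kernels are limits of those of finite simple connected graphs of growing degree. They satisfy*

$$d_0^2=2,\qquad d_L^2\le L^{3\gamma/2-1+o(1)},\qquad \liminf_Ld_L^2<3/2 .$$

Thus the thresholds $2/3$ and $2$ and the exponent in Theorem 1 are all optimal. For $\gamma<2/3$, the ReLU GNTK forgets even a signal carried by every vertex. Appendix A.4 gives the proof.

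## 4 Graphs of Bounded Degree

A *bounded-degree model* is a homogeneous model with $P=(A+I)/(\deg+1)$, where $A$ is the adjacency matrix of a connected, locally finite graph. Such a graph has a growth degree $\nu\in\{1,2,\dots,\infty\}$. Its balls of radius $r$ have size of order $r^\nu$, or grow faster than every power when $\nu=\infty$.

Let $v_L=\Sigma_L^{GG}(u,u)-\Sigma_L^{GG'}(u,u)$. This is half the squared distance between the features of distant vertices, so it measures over-smoothing.

**Theorem 3** (All bounded-degree models)**.** *Let $G$ be a bounded-degree model of growth degree $\nu$.*

*(a) The node variance satisfies*

$$v_L\asymp\begin{cases}L^{-2},&\nu\le3,\\ (L\log L)^{-2},&\nu=4,\\ L^{-\nu/2},&5\le\nu<\infty,\end{cases}$$

*and decays faster than every power when $\nu=\infty$.*

*(b) There is $c(G)>0$ such that $\liminf_Ld_L\ge c(G)$ for every homogeneous model $H$ separated from $G$.*

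*(c) Let $H$ be a bounded-degree model separated from $G$. If both growth degrees are at least four, then $d_L^2\to3/2$. Otherwise $\limsup_Ld_L^2<3/2$.*

The constant in (b) does not depend on $H$. Depth therefore amplifies an arbitrarily small separation to a fixed size.

**Why the line escapes attenuation.** In Theorem 2, at most scales two vertices are either almost perfectly correlated or almost uncorrelated. This is possible because $\Gamma$ has large finite subgroups. On a line, a fixed share of the correlations must take intermediate values. The ReLU weakens those correlations, which accelerates smoothing. We measure the effect by a ratio $\rho_\ell$. Our argument needs $\liminf\rho_\ell>1/8$, and a sumset inequality gives $\liminf\rho_\ell>0.126$ (Appendices A.5 and A.6).

**Corollary 4** (A second-order interaction survives depth)**.** *Let $G$ be a bounded-degree model. Let $H$ be a homogeneous model with the same signal and $\operatorname{tr}M_2(H)\ne\operatorname{tr}M_2(G)$. Their linear GNTK distance is zero at every depth, whereas their ReLU distance satisfies $\liminf_Ld_L\ge c(G)$.*

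*Proof.* All three linear kernel values equal $(L+1)\|e\|^2$. For the ReLU kernel, the angles $\alpha_1=\arccos(\|e\|^2/\operatorname{tr}M_2)$ differ. The pair is separated by Lemma 6, and Theorem 3 applies. □

For the tori of Section 1, this corollary and Theorem 3(c) show that the squared distance stays bounded away from both $0$ and $3/2$ when $1\ll L\ll n$.

## 5 Discussion and Conclusion

On homogeneous models, smoothing protects graph-level information. It removes the within-graph variation through which the ReLU erodes differences between graphs. Attenuation requires smoothing exponent at most $2/3$, and it never occurs on a connected graph of bounded degree.

The proofs use transitivity, high-dimensional noise and nonnegative correlations. They do not cover labels from a fixed finite alphabet, biases, or finite width. We also leave open whether attenuation occurs at $\gamma=2/3$, and whether $d_L$ converges in growth degrees one to three.

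## Reproducibility Statement

Appendix A contains all proofs. The external results on growth and random walks are stated in Appendix A.5. The only numerical step is the evaluation of a few closed-form expressions in Appendix A.6.

## A Proofs and Derivations

Positive constants $c,C$ may change between occurrences. They may depend on the models unless called absolute, and they never depend on depth.

### A.1 The recursion within one model

The function $\kappa$ has nonnegative Taylor coefficients, with $\kappa(1)=1$ and $\kappa(t)\ge t$. Its derivatives are $\kappa'(\cos\theta)=1-\theta/\pi$ and $\kappa''(\cos\theta)=1/(\pi\sin\theta)$. Define $F$ by $\cos F(\theta)=\kappa(\cos\theta)$. On $(0,\pi/2]$, $F$ is increasing and $F(\theta)<\theta$. Taylor expansion gives

$$\frac{1-\kappa(\cos\theta)}{1-\cos\theta}=1-\frac{2\theta}{3\pi}+O(\theta^2),\qquad \frac1{F(\theta)}=\frac1\theta+\frac1{3\pi}+O(\theta). \tag{3}$$

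The first ratio lies in $[1/2,1]$.

Write $b_\ell,\beta_\ell$ for the constant values of $\Sigma_\ell^{GH},\theta_\ell^{GH}$. Eq. (2) becomes

$$\cos\beta_\ell=\frac{b_{\ell-1}}{r_\ell},\qquad b_\ell=r_\ell\kappa(\cos\beta_\ell),\qquad k_L(G,H)=\sum_{i=0}^LT_i,\qquad T_i=b_i\prod_{j=i+1}^L\Big(1-\frac{\beta_j}\pi\Big). \tag{4}$$

For $H=G'$, we write $a_\ell,\alpha_\ell,T_i^G$ instead.

The diagonal $s_\ell$ is an average of entries of $\Sigma^{GG}_{\ell-1}$, so it is nonincreasing. Hence $\beta_{\ell+1}\le F(\beta_\ell)$, and Eq. (3) gives

$$\alpha_\ell,\ \beta_\ell\le F^{\circ(\ell-1)}(\pi/2)=(3\pi+o(1))/\ell. \tag{5}$$

Since $a_\ell$ is nondecreasing, $a_\ell$ and $s_\ell$ have a common positive limit. Rescaling the attributes of a model changes neither the angles nor $d_L$, so we take this limit to be one. Then $a_\ell\le1\le s_\ell$ and $b_\ell\to1$. Eqs. (4) and (5) imply

$$(1/4-o(1))L\le k_L(G,H),\qquad (1/4-o(1))L\le k_L(G,G)\le L+1. \tag{6}$$

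Recall that $v_\ell=s_\ell-a_\ell$. Define the correlations after and before the ReLU by

$$R_\ell=\frac{\Sigma_\ell^{GG}-a_\ell}{v_\ell},\qquad q_\ell=(PR_{\ell-1}P)(u,u),\qquad \widetilde R_\ell=\frac{PR_{\ell-1}P}{q_\ell}.$$

Then $q_\ell v_{\ell-1}=s_\ell(1-\cos\alpha_\ell)$, and $R_\ell=h_\ell(\widetilde R_\ell)$ entrywise, where

$$h_\ell(t)=\frac{\kappa(\cos\alpha_\ell+(1-\cos\alpha_\ell)t)-\kappa(\cos\alpha_\ell)}{1-\kappa(\cos\alpha_\ell)}.$$

This function has nonnegative Taylor coefficients, $h_\ell(0)=0$, $h_\ell(1)=1$ and $h_\ell'\ge1/2$. Thus $h_\ell(t)/t$ is nondecreasing and lies in $[1/2,1]$. By induction, $q_\ell,v_\ell>0$, and both correlation matrices are invariant and positive semidefinite, with unit diagonal, entries in $[0,1]$ and summable rows.

Put $\varphi(t)=1-t-(1-t)^{3/2}$, so that $0\le\varphi(t)\le t(1-t)$, and define

$$\Pi_\ell=\prod_{j\le\ell}q_j,\qquad W_\ell=\sum_wR_\ell(u,w),\qquad \rho_\ell=\frac{\sum_w\varphi(\widetilde R_\ell(u,w))}{\sum_w\widetilde R_\ell(u,w)}\in[0,1].$$

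**Lemma 5** (Variance and correlation mass)**.** *We have $\Pi_\ell\le\mu_\ell/\mu_0$ and*

$$v_\ell\asymp\alpha_\ell^2\asymp\Pi_\ell e^{-2\Lambda_\ell/3}. \tag{7}$$

*Moreover, $W_\ell=(1-\zeta_\ell)W_{\ell-1}/q_\ell$ with $0\le\zeta_\ell\le\min\{1/2,C/\ell\}$, and*

$$\Pi_\ell W_\ell\asymp\exp\Big(-\frac2{3\pi}\sum_{j\le\ell}\rho_j\alpha_j\Big). \tag{8}$$

*Proof.* Since $h_\ell(t)\le t$, we have $\Pi_\ell R_\ell\le P^\ell R_0P^\ell$ entrywise. The diagonal gives the first claim. Next,

$$v_\ell=s_\ell(1-\kappa(\cos\alpha_\ell))=q_\ell v_{\ell-1}\frac{1-\kappa(\cos\alpha_\ell)}{1-\cos\alpha_\ell}.$$

Eq. (3) and $\sum\alpha_\ell^2<\infty$ give Eq. (7).

The angle with cosine $\cos\alpha+(1-\cos\alpha)t$ is $\alpha\sqrt{1-t}+O(\alpha^3)$. Consequently,

$$h_\ell'(t)=1-\frac{\alpha_\ell}\pi\sqrt{1-t}+\frac{2\alpha_\ell}{3\pi}+O(\alpha_\ell^2),\qquad t-h_\ell(t)=\frac{2\alpha_\ell}{3\pi}\varphi(t)+O(\alpha_\ell^2t).$$

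The row sum of $\widetilde R_\ell$ is $W_{\ell-1}/q_\ell$. Applying $h_\ell$ removes a fraction $\zeta_\ell=2\rho_\ell\alpha_\ell/(3\pi)+O(\alpha_\ell^2)$ of this sum, and $0\le\zeta_\ell\le1/2$. Multiplying over the layers gives Eq. (8). □

### A.2 The gap between two models

Define $D_\ell=(a_\ell^Ga_\ell^H)^{1/2}-b_\ell$. Below, $\Lambda$ always refers to $G$.

**Lemma 6** (Persistence of a gap)**.** *A pair is separated if and only if some $D_\ell$ is positive. This holds whenever $\alpha_\ell^G\ne\alpha_\ell^H$ for some $\ell$. For a separated pair and all sufficiently large $L$,*

$$D_L^{-1/2}\le C_{G,H}\,e^{\Lambda_L/2}+C\sum_{i=1}^Le^{(\Lambda_L-\Lambda_i)/2},\qquad d_L^2\ge cL^2D_{\lfloor L/2\rfloor}, \tag{9}$$

*where $c$ and $C$ are absolute.*

*Proof.* At layer $\ell$, put $x=\cos\alpha_\ell^G$, $y=\cos\alpha_\ell^H$, $\cos\bar\alpha_\ell=\sqrt{xy}$ and $\Delta_\ell=|\alpha_\ell^G-\alpha_\ell^H|$. Since $x,y,r_\ell\to1$, the constants in this proof are absolute once $\ell$ is large. Eq. (4) gives

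$$D_{\ell-1}=r_\ell(\cos\bar\alpha_\ell-\cos\beta_\ell),\qquad D_\ell=r_\ell\big(\sqrt{\kappa(x)\kappa(y)}-\kappa(\cos\beta_\ell)\big).$$

*One layer.* Let $g(t)=\log\kappa(e^t)$ and $z=e^t$. Since $z\kappa'(z)\le\kappa(z)$, we have $0\le g'\le1$, and therefore

$$g''=g'-(g')^2+z^2\kappa''(z)/\kappa(z)\ge z^2\kappa''(z).$$

Write $\alpha_*=\max\{\alpha_\ell^G,\alpha_\ell^H\}$. Then $g''\ge c/\alpha_*$ between $\log x$ and $\log y$, and $|\log x-\log y|\ge c\alpha_*\Delta_\ell$. Strong convexity at the midpoint gives

$$\sqrt{\kappa(x)\kappa(y)}-\kappa(\sqrt{xy})\ge c\alpha_*\Delta_\ell^2\ge c\Delta_\ell^3.$$

Together with convexity of $\kappa$, this yields

$$D_\ell\ge(1-\beta_\ell/\pi)D_{\ell-1}+c\Delta_\ell^3. \tag{10}$$

Cauchy–Schwarz gives $D_0\ge0$. Hence every $D_\ell$ is nonnegative, a positive gap stays positive, and $\Delta_\ell>0$ implies $D_\ell>0$. It follows that $\beta_\ell\ge\bar\alpha_\ell$ and

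$$D_{\ell-1}\asymp\beta_\ell^2-\bar\alpha_\ell^2,\qquad c\ell D_{\ell-1}\le\beta_\ell-\bar\alpha_\ell\le C\sqrt{D_{\ell-1}}\le C/\ell. \tag{11}$$

*Separation.* Suppose $D_\ell=0$ for all $\ell$. Then $\alpha_\ell^G=\alpha_\ell^H=\beta_\ell$. By Eq. (4), the sequences $a^G,a^H,b$ have the same successive ratios, so $d_L=0$ for all $L$.

For the converse, the nonnegative coefficients of $\kappa'$ and Cauchy–Schwarz give $\sqrt{\kappa'(x)\kappa'(y)}\ge1-\bar\alpha_\ell/\pi$. Thus

$$\sqrt{T_i^GT_i^H}\ge T_i\prod_{j=i+1}^L\Big(1+\frac{\beta_j-\bar\alpha_j}\pi\Big).$$

A second application of Cauchy–Schwarz gives

$$\sqrt{k_L(G,G)k_L(H,H)}-k_L(G,H)\ge\sum_{i=0}^L\Big(\sqrt{T_i^GT_i^H}-T_i\Big). \tag{12}$$

All summands are nonnegative, and the last equals $D_L$. This proves the criterion.

*The first bound.* Substitute $\beta_\ell\le\alpha_\ell^G+\Delta_\ell+C\sqrt{D_{\ell-1}}$ into Eq. (10). Young's inequality $\Delta D/\pi\le c\Delta^3+CD^{3/2}$ removes the dependence on $\alpha^H$:

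$$D_\ell\ge\big(1-\alpha_\ell^G/\pi-C\sqrt{D_{\ell-1}}\big)D_{\ell-1}.$$

For large $\ell$, Eqs. (5) and (11) then give

$$D_\ell^{-1/2}\le\exp\big(\alpha_\ell^G/(2\pi)+C\ell^{-2}\big)D_{\ell-1}^{-1/2}+C.$$

Iterating from a fixed large layer proves the first bound in Eq. (9).

*The second bound.* Put $m=\lfloor L/2\rfloor$. By Eqs. (5) and (10), $D_{j-1}\ge cD_m$ for $m<j\le L$, and $T_i\ge c$ for $i\ge L/4$. By Eq. (11), each summand in Eq. (12) with $L/4\le i\le m$ is at least $cL^2D_m$. Sum these terms and use Eq. (6). □

**Lemma 7** (The limit $3/2$)**.** *If a separated pair has $\alpha_\ell^G,\alpha_\ell^H=o(1/\ell)$, then $d_L^2\to3/2$. For any pair, $\limsup d_L^2<3/2$ along every sequence of depths on which $\Lambda_L-\Lambda_{\lfloor L/2\rfloor}$ is bounded away from zero.*

*Proof.* Put $m=\lfloor L/2\rfloor$. Under the first hypothesis, $\Lambda_L-\Lambda_i\le\log(L/i)+C$. Eqs. (9) and (11) give $\beta_\ell\ge c/\ell$, so $y_\ell=1/(\ell\beta_\ell)$ is bounded.

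By Eq. (4), $|\cos\beta_{\ell+1}-\kappa(\cos\beta_\ell)|\le r_\ell-r_{\ell+1}$. These errors, summed over $\ell\ge m$, total $r_m-1=o(m^{-2})$, because $s_m-1\le v_m$. As $\kappa$ is 1-Lipschitz and $\arccos$ is $1/2$-Hölder,

$$\beta_L=F^{\circ(L-m)}(\beta_m)+o(1/L).$$

Eq. (3) now gives $y_L=y_m/2+1/(6\pi)+o(1)$, and boundedness forces $y_L\to1/(3\pi)$. In Eq. (4), therefore, $k_L(G,H)/L\to\int_0^1t^3dt=1/4$. Both diagonal kernels are $(1+o(1))L$, so $d_L^2\to3/2$.

For the second claim, combine Eq. (6) with $k_L(G,G)\le(m+1)e^{-(\Lambda_L-\Lambda_m)}+L-m$. □

### A.3 Proof of Theorem 1

Lemma 5 gives

$$e^{\Lambda_\ell/3}-e^{\Lambda_{\ell-1}/3}\le\alpha_\ell e^{\Lambda_\ell/3}\le C\sqrt{\mu_\ell}.$$

Summing shows that $\Lambda_L\le(\lambda_0+o(1))\log L$, where $\lambda_0=\max\{3-3\gamma/2,0\}$.

Fix $\lambda>\lambda_0$ with $\lambda\ne2$. The sequence $\Lambda_m-\lambda\log m$ tends to $-\infty$, so it attains infinitely many record minima. At each such $m$,

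$$\Lambda_m-\Lambda_i\le\lambda\log(m/i)\qquad(1\le i\le m).$$

Eq. (9) yields $D_m^{-1/2}\le C(m+m^{\lambda/2})$, and hence $d_{2m}^2\ge c\min\{1,m^{2-\lambda}\}$. If $\gamma>2/3$, choose $\lambda<2$ to obtain (a). Otherwise choose $\lambda$ close to $\lambda_0$ to obtain (b).

Under the hypothesis of (c), both models have $\alpha_\ell^2\le C\mu_\ell=o(\ell^{-2})$, and Lemma 7 applies. □

### A.4 Proof of Theorem 2

The two models share all one-model quantities, and $d_0^2=2$ because their signals are orthogonal. Write $R_\ell(x)=R_\ell(0,x)$.

**Return probabilities.** After a step of level at least $j$, the walk is uniform within cosets of $\Gamma_j$. Hence $\mu_\ell/\mu_0\le|\Gamma_j|^{-1}+e^{-2\ell/t_j}$. We have $|\Gamma_j|\asymp t_j^\gamma$ and $t_{j+1}=t_j^{1+o(1)}$. Take the largest $j$ with $t_j\le\ell^{1-\epsilon}$, and then let $\epsilon\to0$. This gives $\mu_\ell\le\ell^{-\gamma+o(1)}$.

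**Correlation outside a subgroup.** Call a summable function on $\Gamma$ *decreasing* if it is a nonnegative combination of the indicators of the $\Gamma_j$. Propagation and $h_\ell$ preserve this property, so $R_\ell$ and $\widetilde R_\ell$ are decreasing.

Consider the fraction of their total mass outside $\Gamma_j$. The two propagation steps in a layer increase it by at most $2/t_{j+1}$. Applying $h_\ell$ cannot increase it, because $h_\ell(t)/t$ is nondecreasing and the values inside $\Gamma_j$ dominate those outside. For both $R_\ell$ and $\widetilde R_\ell$, the fraction is therefore at most $2\ell/t_{j+1}$.

Taking the least $j$ with $t_{j+1}\ge4\ell$ gives

$$W_\ell\le2|\Gamma_j|\le2(4\ell)^\gamma. \tag{13}$$

Eqs. (5), (7) and (8) then give the crude bound $\alpha_\ell\ge c\ell^{-C}$.

**Correlation inside a subgroup.** Let $g_\ell(u)$ be vectors with Gram matrix $\Sigma_\ell^{GG}$. The vectors $z_\ell=Pg_{\ell-1}$ have Gram matrix $S_\ell^{GG}$. Since $\kappa(t)\ge t$, distances between the $g_\ell(u)$ are at most the corresponding distances between the $z_\ell(u)$.

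For $x\in\Gamma_j$, steps of level at least $j$ contribute equally to $z_\ell(u)$ and $z_\ell(u+x)$. Induction gives

$$\|z_\ell(u)-z_\ell(u+x)\|\le C(1-1/t_j)^\ell .$$

The square of the left side is $2s_\ell(1-\cos\alpha_\ell)(1-\widetilde R_\ell(x))$. Thus $1-\widetilde R_\ell\le C\ell^Ce^{-2\ell/t_j}$ on $\Gamma_j$.

**The variance product.** Suppose $j^3t_j\le\ell\le t_{j+1}/j$. Then $\log\ell=O(j^2)$. The two preceding estimates and $\varphi(t)\le t(1-t)$ give

$$\rho_\ell\le C\ell^Ce^{-2j^3}+2/j=o(1).$$

The remaining $\ell\in[t_j,t_{j+1}]$ have $\sum1/\ell=O(\log(j+2))$. Only $O(\sqrt{\log L})$ levels occur up to depth $L$. By Eq. (5), $\sum_{\ell\le L}\rho_\ell\alpha_\ell=o(\log L)$.

Eqs. (8) and (13) now give $\Pi_L\ge L^{-\gamma-o(1)}$. Since $\Pi_L\le\mu_L/\mu_0$, the smoothing exponent is exactly $\gamma$.

**The distance.** Here $D_\ell=a_\ell-b_\ell$, and convexity of $\kappa$ gives $D_\ell\le(1-\alpha_\ell/\pi)D_{\ell-1}$. By Eqs. (5), (7) and (11),

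$$D_{\ell-1}\le Ce^{-\Lambda_\ell}\le C\alpha_\ell^3\Pi_\ell^{-3/2},\qquad \beta_\ell-\alpha_\ell\le C\frac{D_{\ell-1}}{\alpha_\ell}\le\ell^{3\gamma/2-2+o(1)}.$$

Put $E_\ell=k_\ell(G,G)-k_\ell(G,H)\ge0$. Subtracting the two tangent recursions gives

$$E_\ell\le E_{\ell-1}+D_\ell+\ell(\beta_\ell-\alpha_\ell).$$

Hence $E_L\le L^{3\gamma/2+o(1)}$, and Eq. (6) gives the stated bound on $d_L^2=2E_L/k_L(G,G)$.

Finally, Eqs. (5) and (7) give $e^{2\Lambda_L/3}\ge L^{2-\gamma-o(1)}$. Therefore $\Lambda_L-\Lambda_{\lfloor L/2\rfloor}$ does not tend to zero, and Lemma 7 gives $\liminf d_L^2<3/2$. Appendix A.7 constructs the finite graphs. □

### A.5 Proof of Theorem 3

We use three known facts about infinite, connected, locally finite vertex-transitive graphs (Trofimov, 1985; Hebisch & Saloff-Coste, 1993; see Woess, 2000, Sections 5 and 14).

- Either the balls satisfy $|B(r)|\asymp r^\nu$ for an integer $\nu\ge1$, or $|B(r)|\ge c_\nu r^\nu$ for every $\nu$.
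- In the first case, $P^\ell(u,w)\le C\ell^{-\nu/2}\exp(-\operatorname{dist}(u,w)^2/(C\ell))$. In particular, for each finite $p$, the displacement after $\ell$ steps has $L^p$ norm $O(\sqrt\ell)$.
- A graph of growth degree one has two ends.

**Lemma 8** (Correlation volume)**.** *If $|B(r)|\ge cr^\nu$, then $W_\ell\ge c\ell^{\nu/2}$. If the growth degree is $\nu<\infty$, then $W_\ell\asymp\ell^{\nu/2}$.*

*Proof.* The number $1-q_{\ell+1}$ is the average of $1-R_\ell$ over pairs in a closed neighborhood. Hence $1-R_\ell\le C(1-q_{\ell+1})$ on every edge. Since $\sqrt{1-R_\ell}$ is a pseudometric, $R_\ell(u,\cdot)\ge1/2$ on a ball of radius $c(1-q_{\ell+1})^{-1/2}$. It follows that $1-q_{\ell+1}\ge cW_\ell^{-2/\nu}$. For large $\ell$, Lemma 5 then gives

$$W_{\ell+1}^{2/\nu}\ge(1-C/\ell)\big(W_\ell^{2/\nu}+c\big).$$

Iterating from $m=\lfloor\ell/2\rfloor$ to $\ell$ proves the lower bound.

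For the upper bound, consider the stochastic matrices $Q_\ell=R_\ell/W_\ell$. They satisfy $Q_\ell\le PQ_{\ell-1}P/(1-\zeta_\ell)$ entrywise. Thus

$$Q_\ell\le C_0P^{\ell-m}Q_mP^{\ell-m}$$

for a constant $C_0$. Choose $p\ge1$ with $C_0^{1/p}\le6/5$, and let $X_\ell$ be the $L^p$ norm of the displacement under $Q_\ell$. Then $X_0<\infty$, and Minkowski's inequality gives $X_\ell\le\frac65(X_m+C\sqrt\ell)$. Since $6/5<\sqrt2$, induction gives $X_\ell\le C\sqrt\ell$.

At least half the mass of $R_\ell(u,\cdot)$ therefore lies within distance $C\sqrt\ell$ of $u$. Its entries are at most one, so $W_\ell\le C\ell^{\nu/2}$. □

**Part (a).** Put $Y_\ell=\frac2{3\pi}\sum_{j\le\ell}(1+\rho_j)\alpha_j$. Eqs. (7) and (8) give $\alpha_\ell^2W_\ell\asymp e^{-Y_\ell}$. With Lemma 8, this settles $\nu=\infty$. For finite $\nu$,

$$e^{Y_\ell/2}-e^{Y_{\ell-1}/2}\asymp\alpha_\ell e^{Y_\ell/2}\asymp\ell^{-\nu/4}.$$

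Summing gives

$$e^{Y_L/2}\asymp\sum_{\ell\le L}\ell^{-\nu/4},\qquad \alpha_L\asymp\frac{L^{-\nu/4}}{\sum_{\ell\le L}\ell^{-\nu/4}}. \tag{14}$$

Since $v_L\asymp\alpha_L^2$, part (a) follows.

**Part (b).** It suffices to find $0<\lambda<2$ with

$$\Lambda_L-\Lambda_i\le\lambda\log(L/i)+C_G\qquad(1\le i\le L).$$

Indeed, Eq. (9) then gives $D_L^{-1/2}\le C_{G,H}L^{\lambda/2}+C_GL$. The first term is $o(L)$, so $\liminf d_L\ge c(G)$.

For $\nu\ge4$, we have $\alpha_\ell=o(1/\ell)$ and can take $\lambda=1$. For $\nu\le3$, Eq. (14) gives $Y_L=(2-\nu/2)\log L+O(1)$. If $\rho_\ell\ge\rho_*$ for all large $\ell$, we can take

$$\lambda=\frac{3(4-\nu)}{4(1+\rho_*)}.$$

For $\nu=2,3$, the choice $\rho_*=0$ gives $\lambda<2$. For $\nu=1$, we need $\rho_*>1/8$, which Lemma 9 provides.

**Part (c).** We have $\alpha_\ell=o(1/\ell)$ when $\nu\ge4$, and $\alpha_\ell\asymp1/\ell$ otherwise. Both conclusions follow from Lemma 7, exchanging $G$ and $H$ if necessary. □

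### A.6 One-dimensional graphs

**Lemma 9** (Intermediate correlations)**.** *Every bounded-degree model of growth degree one has $\liminf_\ell\rho_\ell>0.126$.*

*Proof.* **Finite orbits are bounded.** We first find $n_0$ such that every finite orbit of every group of automorphisms has at most $n_0$ vertices.

Choose a finite connected set $Z$ whose removal leaves exactly two components $U_-,U_+$, both infinite. Suppose an automorphism $g$ fixes both ends and $gZ\cap Z=\varnothing$, say $gZ\subseteq U_+$. The connected set $U_-\cup Z$ avoids $gZ$, so it lies in $gU_-$. Hence $g(Z\cup U_+)\subseteq U_+$, and the vertices of $Z$ have infinite $g$-orbits. By local finiteness, $g$ then preserves no finite nonempty set.

Every vertex lies in a translate of $Z$. An automorphism that fixes both ends and preserves a finite nonempty set therefore moves each vertex by at most $2\operatorname{diam}Z$. In any group of automorphisms, the end-fixing subgroup has index at most two. We may thus take $n_0=2|B(2\operatorname{diam}Z)|$.

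**A sumset inequality.** The function $\omega=\arccos\widetilde R_\ell$ is an invariant pseudometric. For $0\le\theta<\pi/2$, let $N(\theta)$ be the size of a closed $\omega$-ball of radius $\theta$. This is a bounded step function, because the rows of $\widetilde R_\ell$ have finite support. We claim that

$$N(\theta+\eta)\ge N(\theta)+N(\eta)-n_0\qquad(\theta+\eta<\pi/2). \tag{15}$$

For a finite nonempty set $U$, let $\partial(U)$ count the vertices outside $U$ within $\omega$-distance $\eta$ of $U$. This function is submodular. Let $U_0$ be a minimizer of smallest size. If a translate of $U_0$ under the model's symmetry group meets $U_0$, their intersection is also a minimizer, so the translate equals $U_0$. Thus $U_0$ is an orbit of its stabilizer, and $|U_0|\le n_0$. Every $U$ consequently satisfies $\partial(U)\ge\partial(U_0)\ge N(\eta)-n_0$. Taking $U$ to be a ball of radius $\theta$ proves Eq. (15).

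The function $\widehat N=\max\{N-n_0,0\}$ is therefore superadditive and vanishes near zero. Integrating $\widehat N(\eta)+\widehat N(\theta-\eta)\le\widehat N(\theta)$ over $\eta$ gives $\int_0^\theta\widehat N\le\theta\widehat N(\theta)/2$. Hence

$$J(\theta)=\theta^{-2}\int_0^\theta\widehat N$$

is nondecreasing.

**Reduction to one function.** Define

$$\Phi(\theta)=\varphi(\cos\theta)-\tfrac18\cos\theta=1-\tfrac98\cos\theta-(1-\cos\theta)^{3/2},$$

$$\Psi(\theta)=2\theta\Phi(\theta)+2\int_\theta^{\pi/2}\Phi-\theta^2\Phi'(\theta).$$

We have $\Phi(\pi/2)=0$ and $\widehat N=2\theta J+\theta^2J'$ almost everywhere. Integration by parts gives

$$\sum_w\Phi(\omega(u,w))=-\int_0^{\pi/2}\Phi'N=\int_0^{\pi/2}\Psi J'+O(n_0).$$

The left side equals $(\rho_\ell-1/8)\widetilde W$, where

$$\widetilde W=\sum_w\widetilde R_\ell(u,w)=\int_0^{\pi/2}N(\theta)\sin\theta\,d\theta\le\frac{\pi^2}4J(\pi/2)+n_0.$$

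By Lemma 8, $\widetilde W\ge W_\ell\to\infty$. It therefore suffices to prove $\Psi>0.003$ on $[0,\pi/2]$, which gives $\liminf\rho_\ell\ge1/8+0.012/\pi^2>0.126$.

**Positivity of $\Psi$.** With $z=\sqrt{1-\cos\theta}$,

$$\Psi'=-\theta^2\Phi'',\qquad \Phi''=\tfrac38(3-8z-3z^2+6z^3).$$

The cubic equals $3$ at zero and $-2$ at one. It thus has one negative root, one root in $(0,1)$ and one root above one. So $\Psi$ decreases to a unique minimum at some $\theta_*$ and then increases.

On $1/2\le\theta\le\pi/6$, the cubic decreases from a positive value to $-0.0358\ldots$. Hence $\theta_*$ lies in this interval, and $|\Psi'|<0.004$ on $[\theta_*,\pi/6]$. This gives $\Psi(\theta_*)>\Psi(\pi/6)-0.0001$.

An antiderivative of $(1-\cos\theta)^{3/2}$ is $\frac23(1+\cos\theta)^{3/2}-4(1+\cos\theta)^{1/2}$. Direct evaluation gives

$$\Phi(\tfrac\pi6)=\frac94-\frac{21\sqrt3}{16},\qquad \Phi'(\tfrac\pi6)=\frac{15}{16}-\frac{3\sqrt3}8,\qquad \int_{\pi/6}^{\pi/2}\Phi=\frac\pi3+\frac{77}{48}-\frac{3\sqrt3}2.$$

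Therefore $\Psi(\pi/6)>-0.02442+0.10657-0.07896=0.00319$, and $\Psi>0.003$ throughout. □

### A.7 Finite graphs

**Bounded degree.** Suppose $\Xi$ vanishes beyond distance $r_0$. Induction in Eq. (2) shows that $\Theta_L^{GG}(u,w)=k_L(G,G')$ whenever $\operatorname{dist}(u,w)>2L+r_0$.

On the torus $\mathbb Z_n^\nu$ with $L=o(n)$, the scalar recursions agree with those on $\mathbb Z^\nu$. Only a fraction $O(((L+1)/n)^\nu)$ of vertex pairs lie within distance $2L+r_0$, and every entry of $\Theta_L$ is $O(L+1)$. By Eq. (6), the mean-pooled squared distance on the torus is $d_L^2+o(1)$.

**The hierarchical models.** Let $P_n$ be the walk of Section 3.2 with its level capped at $n$. Its rows converge uniformly in total variation to those of $P$. All diagonals in Eq. (2) stay in a compact subset of $(0,\infty)$. At fixed depth, uniform continuity therefore makes the node kernels of $P_n$ converge uniformly to those of $P$.

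Since $\widetilde R_\ell$ is summable, induction also gives $\Theta_L^{GG}(0,x)\to k_L(G,G')$ as $x$ leaves every finite set. The mean-pooled kernels of $P_n$ on $\Gamma_n$ thus converge to $k_L$.

It remains to remove the edge weights. The step law $p_n$ of $P_n$ is positive and dyadic on $\Gamma_n$, with $p_n(0)>1/2$. Choose $m$ and sets $Z_x\subseteq\mathbb Z_2^m$ with $|Z_x|=2^mp_n(x)$ and $0\in Z_0$. Take the Cayley graph of $\Gamma_n\times\mathbb Z_2^m$ in which the closed neighborhood of zero is $\{(x,y):y\in Z_x\}$.

This graph is simple and undirected. It is connected because every $Z_x$ is nonempty and $Z_0$, which contains more than half of $\mathbb Z_2^m$, generates that group. Give $(x,y)$ the attribute $e+\xi_x$. Self-looped normalized propagation acts on functions of $x$ exactly as $P_n$ does, so the mean-pooled kernels coincide. This completes the proof of Theorem 2. □
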